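\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ba}{\bm a}
\newcommand{\br}{\bm r}
\newcommand{\bu}{\bm u}
\newcommand{\bth}{\bm\theta}
\newcommand{\cU}{\mathcal U}
\newcommand{\Swap}{\operatorname{Swap}}
\newcommand{\opR}{\mathsf R}
\newcommand{\opH}{\mathsf H}

\title{Polylogarithmic Regret from Realized Play in General Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
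Uncoupled learning achieves constant regret in every finite game when each
player is told its exact expected payoffs against the opponents' mixed
strategies. In the classical repeated game, players choose pure actions and
learn only from the actions that were played, and there the known rate has
remained $\sqrt T$. We show that fast rates hold in this model too. Our
algorithm, \emph{HOLD}, is a variant of regret matching with inertia. In every
$N$-player game with at most $m$ actions per player, it keeps the sum of the
realized swap regrets at $O(N^2m^2\log^3T)$ with high probability. The empirical
distribution of actual play thus approaches the set of correlated equilibria at
rate $\widetilde O(1/T)$. Players revise their actions according to a public
random calendar that is independent of the game; this shared randomness is
unnecessary if actions are observed or $N$ is fixed. With independent Poisson
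clocks, the rule has no parameters and its regret is $O(Nm^2\log T)$. The proof
rests on one explicit measure that is nearly invariant for the dynamics in
every game.
\end{abstract}

\section{Introduction}

In the classical model of learning in games, the players repeatedly choose
actions, and each player then sees what each of its actions would have earned
against the actions chosen by the others \citep{hannan}. If all players have
small swap regret, the empirical distribution of play is an approximate
correlated equilibrium \citep{fv,hm}. Simple uncoupled rules guarantee swap
regret of order $\sqrt T$ after $T$ rounds \citep{hm,bm}, and this order is
optimal against an adversary \citep{cbl}.

A long line of work obtains faster rates when the opponents are themselves
learners. It began with zero-sum games \citep{ddk,rs}. In general games,
external regret fell to $T^{1/4}$ \citep{sals}, then to $\log^4T$ \citep{dfg},
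and then to $\log T$ \citep{lrl}, with parallel progress on swap regret
\citep{adffgs,afklls}. Recently, \citet*{lfo} removed the dependence on the
horizon by a high-order form of optimism. Concurrent work of \citet{alm} and
\citet{sp} reached constant regret with better dependence on the size of the
game, and \citet{mai} obtained constant swap regret.

All of these results depart from the classical model in the same way. Players
submit mixed strategies, each receives its exact \emph{expected} payoff vector,
and regret is computed from expected payoffs. With $N$ players and $m$ actions,
this vector is an average over $m^{N-1}$ profiles, weighted by probabilities
that the player cannot see. The assumption is used twice. First, optimistic
methods need consecutive payoff vectors to be close, which fails when actions
are sampled afresh in every round. Second, sampled actions have large regret
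even when the feedback is exact. In matching pennies, the algorithm of
\citet{lfo} plays the uniform strategy forever, so the actions drawn from it
have regret of order $\sqrt T$ by the central limit theorem. Randomness cannot
simply be dropped either: a deterministic procedure needs $2^{\Omega(N)}$
queries to pure profiles to find even a constant-accuracy correlated
equilibrium \citep{hn}.

Less is known about realized play. \citet{flst} obtain fast rates from realized
feedback for a multiplicative relaxation of regret, which suffices for welfare
guarantees in smooth games. \citet{iltw} prove instance-dependent pseudo-regret
bounds in two-player zero-sum games. If each player knows its whole payoff
table and observes the others' actions, the players can encode payoff
information in their actions and jointly run an equilibrium algorithm
\citep{hma}; learning that table from play can take $m^{N-1}$ rounds. For
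general games, we know of no published bound on realized regret that is
polynomial in $N$ and $m$ and grows more slowly than $\sqrt T$.
Table~\ref{tab:comparison} collects the main results, which leave a basic
question open:
\begin{quote}
\itshape Are fast rates available to players who choose pure actions and
observe only the outcome of actual play?
\end{quote}
We prove that they are, in every finite game and for swap regret.

\begin{table}[t]
\centering\small
\caption{Regret of uncoupled dynamics in general games with $N$ players and at
most $m$ actions each. The second column describes both the feedback and the
payoffs from which regret is computed.}
\label{tab:comparison}
\smallskip
\begin{tabular}{llll}
\toprule
Method & Payoffs & Deviations & Regret\\
\midrule
Optimistic Hedge \citep{dfg} & expected & external & $O(N\log m\log^4T)$\\
Log-barrier OFTRL \citep{afklls} & expected & swap & $O(Nm^{5/2}\log T)$\\
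ECHO-OFTRL \citep{lfo} & expected & external & $O(N^{21}\log^4m)$\\
MORM \citep{sp} & expected & external & $O(\sqrt N\log m)$\\
Two-scale optimism \citep{mai} & expected & swap & $\operatorname{poly}(N,m)$\\
\midrule
Regret matching \citep{hm} & realized & swap & $\operatorname{poly}(m)\sqrt T$\\
\textbf{HOLD} (this paper) & realized & swap & $O(N^2m^2\log^3T)$\\
\textbf{HOLD}, Poisson clocks (this paper) & realized & swap & $O(Nm^2\log T)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

Our main result is the following.

\begin{informal}[informal main theorem]
There are uncoupled pure-action dynamics, driven by realized payoff vectors and
a public random calendar, such that in every $N$-player game with at most $m$
actions per player and utilities in $[0,1]$, with probability at least $0.99$,
the realized swap regrets satisfy
\[
 \sum_{i=1}^N\Swap_i(T)\le C\,N^2m^2\log^3T
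\]
for all $T\ge2$ at once. Here $C$ is a universal constant.
\end{informal}

The resulting rate $\widetilde O(1/T)$ for correlated equilibrium is optimal in
$T$ up to the logarithms, since a player's first action may be dominated.

The calendar says only who may revise an action and when. It carries no
information about payoffs. If players observe each other's actions, as in
\citet{hm}, private randomness gives the same bound for any given horizon. If
the number of players is fixed, one deterministic calendar works for all games.
In the asynchronous model of \citet{blume}, where each player has its own
Poisson clock, no coordination is needed and the bound improves to
$O(Nm^2\log T)$. We leave open whether the logarithms can be removed. We also
leave open whether private randomness gives polynomial dependence on $N$ in
discrete time when actions are unobserved.

The rule is short. A player keeps its action until its turn to revise. It then
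proposes an action $b$ with probability proportional to the exponential of its
scaled regret for not having played $b$ in place of the current action. It
accepts the proposal with probability proportional to \emph{the payoff that $b$
would have earned in the last round}.

The analysis uses no path-length bound. We regard the regrets and the current
profile as a Markov chain, and we find a Gibbs measure, the same for all games,
that the chain almost preserves. Its density decays exponentially in the total
swap regret. In $T$ rounds the regrets can reach only a region of volume
polynomial in $T$, so large regret is improbable.

Several ingredients come from earlier work. Inertia is from \citet{hm}, one row
of exponential weights per action is from \citet{bm}, and the acceptance step is
a pure-action analogue of the multiplicative optimism of \citet{sp}. Our
measure is built from the Markov chain tree theorem \citep{at}, which
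\citet{adffgs} used to analyze swap regret under expected feedback. Balancing a
deterministic drift against random jumps is the principle behind piecewise
deterministic samplers \citep{pw,bfr}. Explicit invariant measures also arise
for self-repelling diffusions \citep{bg}, and volume preservation was used to
prove recurrence of learning in zero-sum games \citep{mpp}. We derandomize the
calendar by the argument of \citet{newman}.

\section{Preliminaries}

We write $[n]\coloneqq\{1,\dots,n\}$. Logarithms are natural unless a base is
shown. A superscript $(t)$ denotes the value of a quantity at time $t$. For a
profile $\ba$, the profile $(b,\ba_{-i})$ is obtained by replacing $a_i$ with
$b$.

\subsection{Finite normal-form games and realized regret}

A game has $N\ge2$ players. Player $i$ has actions $[m_i]$, where
$2\le m_i\le m$, and a utility function $\cU_i\colon\mathcal A\to[0,1]$ on
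$\mathcal A\coloneqq\prod_j[m_j]$. The gain from a unilateral deviation is
\[
 g_i(b;\ba)\coloneqq\cU_i(b,\ba_{-i})-\cU_i(\ba)\in[-1,1].
\]
In round $t$, the players simultaneously choose a pure profile
$\ba^{(t)}\in\mathcal A$. Player $i$ then observes the vector $\bu_i^{(t)}$ with
entries
\[
 u_i^{(t)}(b)\coloneqq\cU_i(b,\ba_{-i}^{(t)}),\qquad b\in[m_i].
\]
No player knows any utility function in advance, including its own. Players do
not observe each other's actions, except in
Corollary~\ref{cor:private}(a).

The realized swap regret of player $i$ is
\[
 \Swap_i(T)\coloneqq\max_{\pi\colon[m_i]\to[m_i]}
 \sum_{t=1}^Tg_i\bigl(\pi(a_i^{(t)});\ba^{(t)}\bigr).
\]
This is a random variable; no expectation is taken. It is nonnegative, is at
least the external regret, and grows by at most one per round. The uniform
distribution on $\ba^{(1)},\dots,\ba^{(T)}$ is an $\varepsilon$-correlated
equilibrium for $\varepsilon=\max_i\Swap_i(T)/T$.

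\section{Optimistic dynamics with inertia}

\subsection{Scores and revisions}

Player $i$ keeps a \emph{score} $\theta_i(c,b)$ for each ordered pair of distinct
actions, and we set $\theta_i(c,c)\coloneqq0$. The scores of all players form a
vector $\bth\in\RR^d$, where $d\coloneqq\sum_im_i(m_i-1)\le Nm^2$. Let
$\br(\ba)\in\RR^d$ be the vector whose $(i,c,b)$ entry is
$\mathbf 1[a_i=c]\,g_i(b;\ba)$. For a learning rate $\eta\in(0,1]$, the scores
evolve by
\begin{equation}\label{eq:scores}
 \bth^{(0)}\sim\operatorname{Unif}([0,1]^d),\qquad
 \bth^{(t)}=\bth^{(t-1)}+\eta\,\br(\ba^{(t)}).
\end{equation}
Each player can draw and update its own scores. Define the following functions
of $\bth$:
\[
 Z_i(c)\coloneqq\sum_{b\in[m_i]}e^{\theta_i(c,b)},\qquad
 q_i(c,b)\coloneqq\frac{e^{\theta_i(c,b)}}{Z_i(c)},\qquad
 \Phi(\bth)\coloneqq\sum_{i=1}^N\sum_{c\in[m_i]}\log Z_i(c).
\]
The initial scores are nonnegative and $\log Z_i(c)\ge\max_b\theta_i(c,b)$, so
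\begin{equation}\label{eq:potential}
 \eta\sum_{i=1}^N\Swap_i(t)\le\Phi(\bth^{(t)}).
\end{equation}

For $\beta\in(0,1]$, a \emph{$\beta$-revision} by player $i$ at the profile $\ba$
consists of two steps:
\begin{equation}\label{eq:revision}
 \text{draw }b\sim q_i(a_i,\cdot),\qquad
 \text{then move to $b$ with probability }\beta\,\cU_i(b,\ba_{-i}).
\end{equation}
If it does not move, the player keeps $a_i$.

\subsection{The calendar}

The analysis calls for exponentially distributed gaps between revisions, but
gaps in a repeated game are positive integers. We use an integer distribution
that imitates the exponential one to high order.

\begin{lemma}\label{lem:quadrature}
Let $K\ge1$ be an integer and let $M\coloneqq96K^2$. There is a random variable
$Y$ with values in $\{1/M,2/M,\dots,1\}$ such that every polynomial $p$ of degree
at most $K$ satisfies
\[
 \EE\,p(Y)=\frac1{1-e^{-1}}\int_0^1p(x)e^{-x}\,dx.
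\]
\end{lemma}

The proof is in Appendix~\ref{app:calendar}. The law of $Y$ solves a linear
program with $M$ variables and $K+1$ equations.

For a horizon $T\ge2$, set
\begin{equation}\label{eq:parameters}
 K\coloneqq\lceil\log_2T\rceil+6,\qquad M\coloneqq96K^2,\qquad
 \beta\coloneqq\frac12,\qquad\eta\coloneqq\frac1{2NM}.
\end{equation}
Let $J$ be the integer part of an exponential random variable with mean one,
independent of $Y$. Then
\begin{equation}\label{eq:gap}
 G\coloneqq M(J+Y)
\end{equation}
is a positive integer. The \emph{calendar} is the sequence $(t_k,i_k)_{k\ge1}$
given by $t_1\coloneqq1$ and $t_{k+1}\coloneqq t_k+G_k$. Each $G_k$ is a copy of
$G$, each $i_k$ is uniform on $[N]$, and all of these are independent. The game
is fixed before the calendar is drawn.

\subsection{HOLD}

Algorithm~\ref{alg:hold} is \emph{HOLD}, for \emph{Hedge with optimistic lazy
deviations}. Player $i$ stores $O(m_i^2)$ numbers and performs $O(m_i)$
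operations per round. It never computes a stationary distribution, and it needs
only its own entries of the calendar.

\begin{algorithm}[ht]
\caption{HOLD for player $i$}
\label{alg:hold}
\begin{algorithmic}[1]
\Require Learning rate $\eta$ and calendar $(t_k,i_k)_{k\ge1}$
\State Set $a\gets1$ and draw $\theta_i(c,b)$, $c\ne b$, independently and
       uniformly from $[0,1]$
\For{$t=1,2,\dots$}
 \State Play $a$ and observe $\bu_i^{(t)}$
 \State Set $\theta_i(a,b)\gets\theta_i(a,b)
        +\eta\bigl(u_i^{(t)}(b)-u_i^{(t)}(a)\bigr)$ for every $b\ne a$
 \If{$(t,i)$ is in the calendar}
  \State Draw $b\in[m_i]$ with probability proportional to $e^{\theta_i(a,b)}$
  \State With probability $u_i^{(t)}(b)/2$, set $a\gets b$
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Fix a game, a horizon $T\ge2$, and $\delta\in(0,1)$. Suppose all players run
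HOLD with the parameters \eqref{eq:parameters}. With probability at least
$1-\delta$, for every $t\le T$,
\[
 \sum_{i=1}^N\Swap_i(t)\le B(T,\delta)\coloneqq
 384NK^2\Bigl(3Nm^2\log(T+2)+\log\frac1\delta\Bigr).
\]
\end{theorem}

The same rule applies in continuous time. There each player has an independent
Poisson clock of rate one and can change its action only when that clock rings.
A player observes its current payoff vector, and the sums that define $\Swap_i$
and the scores become integrals. By \emph{HOLD with Poisson clocks} we mean the
scores \eqref{eq:scores} with $\eta=1$, together with a $1$-revision at every
ring. This version uses no shared randomness and no knowledge of $N$ or $T$.

\begin{theorem}\label{thm:poisson}
Fix a game, $T\ge1$, and $\delta\in(0,1)$. Under HOLD with Poisson clocks, with
probability at least $1-\delta$, for every $t\le T$,
\[
 \sum_{i=1}^N\Swap_i(t)\le7Nm^2\log(T+2)+6\log\frac1\delta.
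\]
\end{theorem}

We return to discrete time. The next two statements remove the knowledge of the
horizon and the shared randomness, respectively.

\begin{corollary}\label{cor:anytime}
Restart HOLD in consecutive epochs of lengths $2^{2^j}$, $j=1,2,\dots$. For
every game and $\delta\in(0,1)$, with probability at least $1-\delta$, for all
$T\ge2$,
\[
 \sum_{i=1}^N\Swap_i(T)
 =O\Bigl(N^2m^2\log^3T+N\log^2T\log\frac1\delta\Bigr).
\]
\end{corollary}

\begin{corollary}\label{cor:private}
Fix the action sets, $T\ge2$, and $\delta\in(0,1/3)$. Each of the following
bounds on $\max_{t\le T}\sum_i\Swap_i(t)$ holds in every game with probability at
least $1-3\delta$, using only private randomness.
\begin{enumerate}
\item[(a)] If actions are observed, HOLD preceded by
$O(N\log m+\log(T/\delta))$ rounds of payoff-independent random play achieves
$O(B(T,\delta))$.
\item[(b)] Without observing actions, HOLD with a suitable deterministic
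calendar, the same for all games, achieves $O(N^2m^N\log^2T\log(NT/\delta))$.
\end{enumerate}
\end{corollary}

The calendars in Corollary~\ref{cor:private} are obtained by the probabilistic
method. Section~\ref{sec:sketch} outlines the argument for the two theorems,
Appendix~\ref{app:main} proves them, and Appendix~\ref{app:corollaries} proves
the corollaries.

\begin{remark}
The usual safeguard against other opponents applies. A player whose swap regret
exceeds $B(T,\delta)$ switches to any algorithm with an
$\widetilde O(\sqrt T)$ adversarial guarantee, and so loses at most
$B(T,\delta)+1$ more than that guarantee. In self-play, the probability that
anyone switches is at most $\delta$.
\end{remark}

\section{Proof sketch}\label{sec:sketch}

The pair $(\bth,\ba)$ changes in two alternating ways. A revision changes $\ba$
and fixes $\bth$. A holding period fixes $\ba$ and moves $\bth$ along
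$\br(\ba)$. We find a density on which the two effects cancel.

\subsection{A weight that is independent of the game}

A \emph{tree rooted at} $c\in[m_i]$ is a map
$\sigma\colon[m_i]\setminus\{c\}\to[m_i]$ whose iterates lead every action to $c$.
Define
\begin{equation}\label{eq:weight}
 \tau_i(c)\coloneqq\sum_{\sigma\text{ rooted at }c}\
 \prod_{b\ne c}q_i(b,\sigma(b)),\qquad
 w(\bth,\ba)\coloneqq e^{-\Phi(\bth)}\prod_{i=1}^N\tau_i(a_i).
\end{equation}
The vector $\tau_i$ is an unnormalized stationary distribution of the Markov
chain $q_i$. This normalization has a useful property: $\tau_i(c)$ does not
depend on row $c$ of the scores, and that is the only row that moves while
player $i$ plays $c$.

\subsection{Holding cancels revising}

Suppose $(\bth,\ba)$ has density $w$, and let a uniformly random player make a
$\beta$-revision, where $\beta=\eta NM$. Stationarity of $\tau_i$ balances the
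proposals into and out of $\ba$, so only the acceptance probabilities matter.
The new density is
\[
 w(\bth,\ba)\Bigl(1-\frac\beta N\sum_{i}\sum_bq_i(a_i,b)\,g_i(b;\ba)\Bigr).
\]
The double sum is the derivative of $\Phi$ along $\br(\ba)$. In terms of
$W(s)\coloneqq w(\bth-s\eta M\br(\ba),\ba)$, the new density is therefore
$W(0)-W'(0)$. After an exponential holding period with mean $M$, it becomes
\[
 \int_0^\infty e^{-s}\bigl(W(s)-W'(s)\bigr)\,ds\le W(0)=w(\bth,\ba).
\]
The game has dropped out. The function $W$ is analytic in a strip, so replacing
the exponential period by the integer gap \eqref{eq:gap} costs only a factor
$1+O(2^{-K})$.

\subsection{From densities to regret}

The random initial scores have a density bounded by $e^{O(Nm^2)}w$. By the
preceding step, this remains true for $T$ revisions. The measure $w$ has
infinite mass, but the scores stay in a cube of volume at most $(2T+1)^d$, and
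$w\le e^{-\Phi}$. Hence $\Phi$ exceeds $O(Nm^2\log T)$ only with small
probability, and \eqref{eq:potential} bounds the regret.

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:poisson}}
\label{app:main}

Both theorems concern a process of the following form. Fix $\eta\in(0,1]$ and
$M>0$ such that $\beta\coloneqq\eta NM\le1$. The process starts from a fixed
profile and uniform scores in $[0,1]^d$. While the profile is $\ba$, the scores
increase by $\eta\br(\ba)$ per unit of time. At each time
$t_k\coloneqq G_0+\dots+G_{k-1}$, $k\ge1$, an independent uniformly random player
makes a $\beta$-revision. The first period $G_0$ is deterministic, and
$G_1,G_2,\dots$ are independent copies of a positive random variable $G$.

HOLD is the case of \eqref{eq:parameters} and \eqref{eq:gap}, with $G_0=1$.
Indeed, every gap is at least one round, so the last payoff vector seen by a
revising player is its payoff vector at the current profile. For Poisson
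clocks, the rings of all players form a Poisson process of rate $N$ with
independent uniform labels. Conditionally on the time $G_0$ of the first ring,
this is the case $\eta=\beta=1$, with $G$ exponential of mean $M=1/N$.

Densities on $\RR^d\times\mathcal A$ are taken with respect to the product of
Lebesgue measure and counting measure. Let $P_{\bth}(\ba',\ba)$ be the
probability that a revision by a uniformly random player takes $\ba'$ to $\ba$
when the scores are $\bth$. For nonnegative measurable $f$, define
\[
 (\opR f)(\bth,\ba)\coloneqq\sum_{\ba'}f(\bth,\ba')P_{\bth}(\ba',\ba),\qquad
 (\opH f)(\bth,\ba)\coloneqq\EE\,f(\bth-\eta G\br(\ba),\ba).
\]
Both operators are linear and preserve pointwise inequalities. A revision
transforms densities by $\opR$. Translations preserve Lebesgue measure, so a
holding period transforms them by $\opH$.

\begin{lemma}\label{lem:weight}
The weight \eqref{eq:weight} satisfies $0<w\le e^{-\Phi}$ everywhere, and
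$w(\bth,\ba)\ge(em)^{-N(2m-1)}$ for $\bth\in[0,1]^d$. Moreover, fix $(\bth,\ba)$
and put
\begin{equation}\label{eq:phi}
 \varphi(s)\coloneqq\prod_{i=1}^N
 \Bigl(\sum_{b\in[m_i]}q_i(a_i,b)\,e^{-s\beta g_i(b;\ba)/N}\Bigr)^{-1},
\end{equation}
where $q_i$ is evaluated at $\bth$. Then, for every $s\in\RR$,
\begin{align}
 w(\bth-s\eta M\br(\ba),\ba)&=w(\bth,\ba)\,\varphi(s),\label{eq:line}\\
 (\opR w)(\bth-s\eta M\br(\ba),\ba)
 &=w(\bth,\ba)\bigl(\varphi(s)-\varphi'(s)\bigr).\label{eq:revised-line}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:weight}.

\begin{lemma}\label{lem:invariance}
If $G$ is exponential with mean $M$, then $\opH\opR w\le w$. With the parameters
\eqref{eq:parameters} and the gap \eqref{eq:gap}, $\opH\opR w\le(1+1/T)\,w$.
\end{lemma}

The proof is in Appendix~\ref{app:calendar}.

\begin{proposition}\label{prop:tail}
Suppose $\opH\opR w\le\gamma w$, where $\gamma\ge1$. Let $n\ge1$ be an integer
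with $\gamma^n\le e$, let $T\ge1$, and let $\delta\in(0,1)$. With probability at
least $1-\delta$, for every $k\in[n]$ and every time $t\le T$ with
$t_k\le t\le t_{k+1}$,
\[
 \eta\sum_{i=1}^N\Swap_i(t)
 \le5Nm^2\log(T+2)+\log\frac n\delta+\eta N(G_0+G_k).
\]
\end{proposition}

\begin{proof}
Let $p_k$ be the density of the scores and the profile just before the $k$th
revision. Then $p_1(\bth,\ba)=1$ if $\ba$ is the initial profile and
$\bth-\eta G_0\br(\ba)\in[0,1]^d$, and $p_1=0$ elsewhere. Since $|g_i|\le1$, we
have $\varphi(s)\le e^{\beta|s|}$. On the support of $p_1$,
Lemma~\ref{lem:weight} with $s=G_0/M$ therefore gives
\[
 (em)^{-N(2m-1)}\le w(\bth-\eta G_0\br(\ba),\ba)\le e^{\eta NG_0}w(\bth,\ba).
\]
Thus $p_1\le C_0w$, where $C_0\coloneqq(em)^{N(2m-1)}e^{\eta NG_0}$. The revising
player and the next gap are independent of the past, so $p_{k+1}=\opH\opR p_k$.
By induction,
\[
 p_k\le C_0\gamma^{k-1}w\le eC_0\,e^{-\Phi}\qquad(k\in[n]).
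\]

Let $\chi(\bth)\coloneqq\prod_{i}\prod_{c\ne b}(1+|\theta_i(c,b)|)^{-2}$. Its
integral over $\RR^d$ is $2^d$. Writing $\bth_k\coloneqq\bth^{(t_k)}$, we obtain
\[
 \EE\bigl[e^{\Phi(\bth_k)}\chi(\bth_k)\bigr]
 \le eC_0m^N2^d
 \le e^{1+\eta NG_0}(em)^{2Nm}2^{Nm^2}
 \le e^{1+\eta NG_0+3Nm^2},
\]
where the last step uses $1+\log m\le m$. By Markov's inequality and a union
bound, with probability at least $1-\delta$, every $k\in[n]$ satisfies
\[
 \Phi(\bth_k)\le1+\eta NG_0+3Nm^2+\log\frac n\delta-\log\chi(\bth_k).
\]
If $t_k\le T$, every score has absolute value at most $T+1$, and hence
$-\log\chi(\bth_k)\le2Nm^2\log(T+2)$. Also
$1+3Nm^2\le3Nm^2\log3\le3Nm^2\log(T+2)$, because $Nm^2\ge8$. Now apply
\eqref{eq:potential} at time $t_k$. Between $t_k$ and $t_{k+1}$, the sum of the
swap regrets grows by at most $NG_k$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
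Write $\ell\coloneqq\log(T+2)\ge1$. By Lemma~\ref{lem:invariance},
Proposition~\ref{prop:tail} applies with $\gamma=1+1/T$, $n=T$, and failure
probability $\delta/2$. Every round $t\le T$ lies in $[t_k,t_{k+1}]$ for some
$k\le T$.

Write $G_k=M(J_k+Y_k)$ as in \eqref{eq:gap}. Then $\eta NG_k\le(J_k+1)/2$, and
$\eta NG_0\le1/2$. Since $\Pr(J_k>x)\le e^{-x}$, with probability at least
$1-\delta/2$ we have $J_k\le\log(2T/\delta)$ for all $k\le T$. On both events,
\[
 \eta\sum_i\Swap_i(t)\le5Nm^2\ell+\frac32\log\frac{2T}\delta+1
 \le6Nm^2\ell+2\log\frac1\delta,
\]
because $\frac32\log(2T)+1\le4\ell\le Nm^2\ell$. Multiply by
$1/\eta=192NK^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Again write $\ell\coloneqq\log(T+2)$. Set $n\coloneqq\lceil3NT/\delta\rceil$ and
$\lambda\coloneqq\log(3(n+1)/\delta)$. Each of the following events fails with
probability at most $\delta/3$.
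\begin{itemize}
\item There are at most $n$ rings in $[0,T]$. This follows from Markov's
inequality.
\item $NG_k\le\lambda$ for every $0\le k\le n$. This follows from a union bound.
\item The conclusion of Proposition~\ref{prop:tail} holds with $\gamma=1$ and
with $\delta/3$ in place of $\delta$. Here we condition on $G_0$ and use
Lemma~\ref{lem:invariance}.
\end{itemize}
Suppose all three hold. For $t<t_1$, the total regret is at most
$NG_0\le\lambda$. For $t_1\le t\le T$, it is at most $5Nm^2\ell+3\lambda$.
Finally, $n+1\le4NT/\delta$, so
\[
 3\lambda\le3\log(12NT)+6\log\frac1\delta
 \le(8+3N)\ell+6\log\frac1\delta
 \le2Nm^2\ell+6\log\frac1\delta.\qedhere
\]
\end{proof}

\section{The invariant weight}\label{app:weight}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
\emph{Bounds.}
All entries of $q_i$ are positive, so $w>0$. Summing over all maps $\sigma$
instead of only trees gives
$\tau_i(c)\le\prod_{b\ne c}\sum_{b'}q_i(b,b')=1$. Hence $w\le e^{-\Phi}$.

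If $\bth\in[0,1]^d$, then $Z_i(c)\le em$ and $q_i(b,c)\ge1/(em)$. The tree that
sends every action directly to $c$ shows that $\tau_i(c)\ge(em)^{-(m-1)}$.
Together with $e^{-\Phi}\ge(em)^{-Nm}$, this gives the lower bound.

\emph{Holding.}
Moving $\bth$ along $\br(\ba)$ changes only row $a_i$ of each player $i$'s
scores. The factor $\tau_i(a_i)$ involves only the other rows, so it is
unchanged. Since $\eta M=\beta/N$, subtracting $s\eta M\br(\ba)$ multiplies
$Z_i(a_i)$ by $\sum_bq_i(a_i,b)e^{-s\beta g_i(b;\ba)/N}$. It leaves every other
$Z_i(c)$ unchanged. This proves \eqref{eq:line}.

\emph{Revising.}
The Markov chain tree theorem states that
\begin{equation}\label{eq:balance}
 \sum_{b\ne c}\tau_i(b)\,q_i(b,c)=\tau_i(c)\sum_{b\ne c}q_i(c,b).
\end{equation}
We recall the proof. Consider the maps $\sigma\colon[m_i]\to[m_i]$ with
$\sigma(c)\ne c$ whose iterates lead every action to $c$. Give each the weight
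$\prod_bq_i(b,\sigma(b))$. Such a map has exactly one cycle, and this cycle
contains $c$. Deleting the edge out of $c$ is a bijection onto pairs consisting
of an action $b\ne c$ and a tree rooted at $c$. Deleting the cycle edge into $c$
is a bijection onto pairs consisting of an action $b\ne c$ and a tree rooted at
$b$. Both sides of \eqref{eq:balance} thus equal the total weight of these maps.

Fix $(\bth,\ba)$ and write $u_i(b)\coloneqq\cU_i(b,\ba_{-i})$. For $b\ne a_i$,
the rule \eqref{eq:revision} gives
\[
 P_{\bth}\bigl((b,\ba_{-i}),\ba\bigr)=\frac\beta Nq_i(b,a_i)u_i(a_i),\qquad
 P_{\bth}\bigl(\ba,(b,\ba_{-i})\bigr)=\frac\beta Nq_i(a_i,b)u_i(b).
\]
Also $w(\bth,(b,\ba_{-i}))=w(\bth,\ba)\,\tau_i(b)/\tau_i(a_i)$. Adding the mass
that enters $\ba$ and subtracting the mass that leaves,
\begin{align*}
 \frac{(\opR w)(\bth,\ba)}{w(\bth,\ba)}
 &=1+\frac\beta N\sum_{i=1}^N\sum_{b\ne a_i}
 \Bigl(\frac{\tau_i(b)q_i(b,a_i)}{\tau_i(a_i)}\,u_i(a_i)-q_i(a_i,b)u_i(b)\Bigr)\\
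 &=1-\frac\beta N\sum_{i=1}^N\sum_bq_i(a_i,b)\,g_i(b;\ba)
 =\varphi(0)-\varphi'(0).
\end{align*}
The second equality uses \eqref{eq:balance}, and the third follows by
differentiating \eqref{eq:phi}.

Let $W(s)\coloneqq w(\bth-s\eta M\br(\ba),\ba)$. By \eqref{eq:line}, we have shown
that $(\opR w)(\bth,\ba)=W(0)-W'(0)$. The point $\bth$ was arbitrary. Applying
this identity at $\bth-s\eta M\br(\ba)$ shows that the left side of
\eqref{eq:revised-line} equals $W(s)-W'(s)$, as required.
\end{proof}

\section{Estimates for the calendar}\label{app:calendar}

\subsection{Positive quadrature}

It is known that $O(K^2)$ equally spaced nodes support a positive quadrature
rule of degree $K$; see \citet{huy}. We prove the weighted version that we need.
The one external fact we use is Bernstein's inequality in $L^1$
\citep[Chapter~X]{zygmund}: a trigonometric polynomial $h$ of degree at most $K$
satisfies $\|h'\|_1\le K\|h\|_1$, where $\|h\|_1\coloneqq\int_0^{2\pi}|h|$.

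\begin{proof}[Proof of Lemma~\ref{lem:quadrature}]
We first show that every real polynomial $p$ of degree at most $K$ satisfies
\begin{equation}\label{eq:markov}
 \int_0^1|p'|\le24K^2\int_0^1|p|.
\end{equation}
Put $h(\vartheta)\coloneqq p((1+\cos\vartheta)/2)$. A change of variables gives
\[
 \int_0^1|p'|=\frac12\|h'\|_1\le\frac K2\|h\|_1,\qquad
 \int_0^1|p|=\frac14\int_0^{2\pi}|h(\vartheta)\sin\vartheta|\,d\vartheta.
\]
The function $h$ has at most $3K$ nonzero Fourier coefficients, each of modulus
at most $\|h\|_1/(2\pi)$. Hence $|h|\le3K\|h\|_1/(2\pi)$. The points of
$[0,2\pi]$ within distance $\pi/(12K)$ of a multiple of $\pi$ have measure
$\pi/(3K)$, so they contribute at most half of $\|h\|_1$. At all other points,
$|\sin\vartheta|\ge1/(6K)$. Therefore $\int_0^1|p|\ge\|h\|_1/(48K)$, which proves
\eqref{eq:markov}.

Now suppose that $p(j/M)\ge0$ for every $j\in[M]$. Let $p_+$ and $p_-$ be the
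positive and negative parts of $p$. On the interval $I_j\coloneqq[(j-1)/M,j/M]$
we have $p_-\le\int_{I_j}|p'|$. Hence
\[
 \int_0^1p_-\le\frac1M\int_0^1|p'|\le\frac14\int_0^1|p|.
\]
It follows that $\int_0^1p_+\ge3\int_0^1p_-$, and so
\[
 \int_0^1p(x)e^{-x}\,dx\ge e^{-1}\int_0^1p_+-\int_0^1p_-\ge0.
\]
By Farkas' lemma, the linear functional
$p\mapsto(1-e^{-1})^{-1}\int_0^1p(x)e^{-x}\,dx$ is a nonnegative combination of
the evaluations at $j/M$, $j\in[M]$. Taking $p=1$ shows that the coefficients
sum to one. They define the law of $Y$.
\end{proof}

\subsection{One revision and one holding period}

\begin{proof}[Proof of Lemma~\ref{lem:invariance}]
Fix $(\bth,\ba)$ and let $f\coloneqq\varphi-\varphi'$. By
\eqref{eq:revised-line}, $f\ge0$ on $\RR$ and
\[
 (\opH\opR w)(\bth,\ba)=w(\bth,\ba)\,\EE f(G/M).
\]
Let $X$ be exponential with mean one. Since $e^{-s}f(s)$ is the derivative of
$-e^{-s}\varphi(s)$, monotone convergence gives
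\begin{equation}\label{eq:exponential}
 \EE f(X)=\lim_{S\to\infty}\bigl(1-e^{-S}\varphi(S)\bigr)\le1.
\end{equation}
This proves the first claim.

For the second claim, $\beta=1/2$. Let $s$ be complex with
$|\operatorname{Im}s|\le2$. Each exponential in \eqref{eq:phi} has argument in
$[-1/N,1/N]$ and modulus at least $e^{-|\operatorname{Re}s|/(2N)}$. Each of the
$N$ sums in \eqref{eq:phi} therefore has real part at least
$e^{-|\operatorname{Re}s|/(2N)}\cos(1/N)$. Moreover,
$\cos^N(1/N)\ge1-1/(2N)\ge1/2$. Thus $\varphi$ is analytic on a neighborhood of
this strip, and on the strip
\[
 |\varphi(s)|\le2e^{|\operatorname{Re}s|/2}.
\]
Cauchy's estimate on discs of radius one gives
$|\varphi'(s)|\le2e^{(|\operatorname{Re}s|+1)/2}$ for $|\operatorname{Im}s|\le1$.
For such $s$, we conclude that $|f(s)|\le6e^{|\operatorname{Re}s|/2}$.

Fix an integer $j\ge0$. On the closed disc of radius one about $j+1/2$, we have
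$|f|\le6e^{j/2+3/4}\le13e^{j/2}$. Every Taylor coefficient of $f$ at $j+1/2$ is
thus at most $13e^{j/2}$ in modulus. The Taylor polynomial of degree $K$
approximates $f$ on $[j,j+1]$ with error at most
\[
 13e^{j/2}\sum_{k>K}2^{-k}=13e^{j/2}2^{-K}.
\]

The integer part of $X$ has the law of $J$. Its fractional part $Y'$ is
independent of the integer part and has density $e^{-x}/(1-e^{-1})$ on $[0,1]$.
By Lemma~\ref{lem:quadrature}, the Taylor polynomial has the same expectation at
$j+Y$ and at $j+Y'$. Hence
\[
 |\EE f(j+Y)-\EE f(j+Y')|\le26e^{j/2}2^{-K}.
\]
Average this bound over $j$, using $\EE e^{J/2}\le\EE e^{X/2}=2$. With
\eqref{eq:exponential} and $2^K\ge64T$, we obtain
\[
 \EE f(G/M)=\EE f(J+Y)\le1+52\cdot2^{-K}\le1+\frac1T.\qedhere
\]
\end{proof}

\section{Unknown horizons and private randomness}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:anytime}]
In epoch $j$, use the horizon $T_j\coloneqq2^{2^j}$ with fresh scores and a fresh
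calendar. Apply Theorem~\ref{thm:main} with failure probability $\delta2^{-j}$.
With probability at least $1-\delta$, for every $j$, the total swap regret on
every prefix of epoch $j$ is at most
\[
 B(T_j,\delta2^{-j})=O\bigl(N^2m^28^j+N4^j\log(1/\delta)\bigr).
\]
Swap regret is subadditive over consecutive intervals, and these bounds grow
geometrically in $j$. If round $T\ge2$ lies in epoch $j$, then
$2^j\le2\log_2T$. Summing over the epochs up to $j$ proves the claim.
\end{proof}

To derandomize the calendar, we first reduce to finitely many games.

\begin{lemma}\label{lem:stability}
Fix a calendar and two games with the same action sets whose payoffs differ by
at most $\varepsilon$. Under HOLD, the two laws of $(\ba^{(1)},\dots,\ba^{(T)})$
are at total variation distance at most $T^2\varepsilon$. For any fixed sequence
of profiles and any $t\le T$, the two values of $\sum_i\Swap_i(t)$ differ by at
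most $2NT\varepsilon$.
\end{lemma}

\begin{proof}
The gains $g_i$ differ by at most $2\varepsilon$, which gives the second claim.
For the first, start both runs from the same scores. As long as the profiles
agree, corresponding scores differ by at most $2\eta T\varepsilon$. The
derivative of a softmax distribution $q$ in a direction $v$ has entries
$q(b)(v(b)-\sum_cq(c)v(c))$, so its $\ell_1$ norm is at most $2\|v\|_\infty$. The
two proposal distributions therefore differ by at most $4\eta T\varepsilon$ in
$\ell_1$. The probabilities of moving to the other actions differ in total by
at most $(4\eta T\varepsilon+\varepsilon)/2\le T\varepsilon$. We can thus couple
each of the at most $T$ revisions so that its outcomes disagree with
probability at most $T\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:private}]
Write $V\coloneqq\max_{t\le T}\sum_i\Swap_i(t)$. Set
$Q\coloneqq\lceil2NT^2/\delta\rceil$, and let $\mathcal N$ be the set of games with
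the given action sets and with payoffs in $\{0,1/Q,\dots,1\}$. Then
\[
 \log|\mathcal N|\le Nm^N\log(Q+1).
\]
Every game is within $1/Q$ of a game in $\mathcal N$. By
Lemma~\ref{lem:stability}, for every calendar and every threshold $x$,
\begin{equation}\label{eq:transfer}
 \Pr(V>x+1\text{ in the original game})
 \le\Pr(V>x\text{ in the rounded game})+\delta.
\end{equation}

For (a), let $n$ be the least integer such that
$L\coloneqq2^n\ge\delta^{-2}\log|\mathcal N|$. Then
$n=O(N\log m+\log(T/\delta))$. Draw $L$ independent calendars. For a fixed game
in $\mathcal N$, consider the conditional probability of $V>B(T,\delta)$ given
each calendar. These $L$ numbers are independent, lie in $[0,1]$, and have mean
at most $\delta$ by Theorem~\ref{thm:main}. By Hoeffding's inequality, their
average exceeds $2\delta$ with probability at most
$e^{-2L\delta^2}<1/|\mathcal N|$. Hence there is a list of $L$ calendars for which
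this average is at most $2\delta$ for every game in $\mathcal N$.

Make this list part of the algorithm. In each of the first $n$ rounds, player
$1$ chooses independently and uniformly between actions $1$ and $2$, and the
others play action $1$. All players then start HOLD with the calendar indexed by
these $n$ observed choices. The initial rounds add at most $Nn$ to the total
regret. By \eqref{eq:transfer}, in every game and with probability at least
$1-3\delta$, the total regret is at most
\[
 B(T,\delta)+1+Nn=O(B(T,\delta)).
\]

For (b), put $x\coloneqq B(T,\delta/|\mathcal N|)$. Sum the conditional
probabilities of $V>x$, given the calendar, over all games in $\mathcal N$. By
Theorem~\ref{thm:main}, this sum has expectation at most $\delta$. Fix a calendar
for which it is at most $\delta$. By \eqref{eq:transfer}, in every game and with
probability at least $1-2\delta$,
\[
 V\le x+1=O\bigl(N^2m^N\log^2T\log(NT/\delta)\bigr).\qedhere
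\]
\end{proof}

\end{document}
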